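# On the Probability That an Interval Contains an Improvement under the Integrated Wiener Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The P-algorithm scores each interval between observations by the largest probability that the function lies below a target at a single point. We ask how this score is related to the probability that the function falls below the target somewhere in the interval. The model is the once-integrated Wiener process, with value and derivative observed exactly at both ends and a target below both values. We express the second probability as a double integral of an elementary function. This gives the transition density of the integrated Wiener process killed at a level, in the time domain. We also find the joint density of an interior minimum and its location in terms of Airy functions. The second probability lies between the score and twice the score, and both constants are sharp. Among the $r$-fold integrated Wiener processes, observed with $r$ derivatives, the ratio of the two probabilities is bounded only for $r=1$.

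**Key words:** Global optimization, Statistical models, Integrated Wiener process, Boundary crossing

## 1. Introduction

The P-algorithm (Kushner, 1964) observes the objective function at the point where it is most likely to lie below a target. In one dimension it gives each interval between observations a score, the largest such probability in the interval, and subdivides the interval with the highest score. For global search one would also like to know the probability that the interval contains an improvement anywhere. Under the Wiener model the two quantities order the intervals in the same way: if the first is $\Phi(-z)$, where $z>0$ and $\Phi$ is the normal distribution function, the second is $e^{-z^2/2}$. The joint law of the minimum and its location is also elementary for that model (Shepp, 1979; Alabert and Caballero, 2018).

Calvin and Žilinskas (2001) constructed a P-algorithm for the integrated Wiener process, using function values and derivatives. Does their algorithm still choose the interval most likely to contain an improvement? If not, by how much can it miss?

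The probability in question is the distribution function of the minimum of an integrated Wiener process with given values and slopes at both ends. Finding it is equivalent to finding the transition density of the process killed at a level. McKean (1963) solved the case in which both ends lie on the level. Goldman (1971) and Lachal (1991) expressed first passage laws as integrals of McKean's density, and the killed density is a further double integral of those laws. Burkhardt (1993), following Marshall and Watson (1985), wrote the Laplace transform in time of the killed density as a double integral of Airy functions. His survey states that inverting this transform analytically "appears out of the question" (Burkhardt, 2014, Section II D).

Other known results include the crossing probability for a parabolic boundary (Burkhardt, 2008) and the law of the location of the extremum for zero initial slope and free final value (Majumdar, Rosso and Zoia, 2010). Boundary asymptotics and estimates for the killed process are given by Groeneboom, Jongbloed and Wellner (1999), Bär, Duraj and Wachtel (2020), and Henderson, Lucertini and Wang (2024).

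We obtain the killed density itself, for every time and all end conditions above the level, as a double integral of an elementary function. We have not found such a formula in the literature. It was suggested by a formal inversion of Burkhardt's transform, but the proof does not use that transform.

Section 2 defines the two probabilities. The exact formula is stated in Section 3 and proved in Section 4. Section 5 treats the location of the minimum, and Section 6 answers the question about the P-algorithm. The Appendix derives a representation of the conditioned process.

## 2. Two Probabilities of Improvement

Let $X$ be a standard Wiener process and $Y(t)=\int_0^tX(s)\,ds$. The pair $(X,Y)$ is Markov, with transition density

$$
p_T((x_1,y_1),(x_2,y_2))=\frac{\sqrt3}{\pi T^2}\exp\Big(-\frac{2(x_1^2+x_1x_2+x_2^2)}{T}+\frac{6(x_1+x_2)(y_2-y_1)}{T^2}-\frac{6(y_2-y_1)^2}{T^3}\Big).
$$

Given finitely many observations of $(X,Y)$, the pieces of the path between them are independent. We therefore consider one interval $[0,T]$, conditioned on the values $(x_1,y_1)$ at $0$ and $(x_2,y_2)$ at $T$. For a target $c<\min(y_1,y_2)$ define

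$$
P^*=\max_{0<t<T}P(Y(t)<c),\qquad \Pi=P\Big(\min_{0\le t\le T}Y(t)<c\Big).
$$

Define $a,b>0$ and real $\beta,\gamma$ by

$$
a^2=\frac{3(y_1-c)}{T^{3/2}},\quad \beta=a^2+\frac{x_1}{\sqrt T},\qquad b^2=\frac{3(y_2-c)}{T^{3/2}},\quad \gamma=b^2-\frac{x_2}{\sqrt T}.\tag{2.1}
$$

Put $A=a^2/3$, $D=b^2/3$, and

$$
g(u)=A+\beta u+\gamma u^2+Du^3,\qquad V(u)=g(u)+Y^\circ(u),\quad u\ge0,
$$

where $Y^\circ$ is an unconditioned integrated Wiener process. By the Appendix, the conditioned process can be realized as

$$
Y(Ts)-c=T^{3/2}(1-s)^3\,V\Big(\frac{s}{1-s}\Big),\qquad 0\le s<1.\tag{2.2}
$$

This representation holds for every real $c$, with $A$ and $D$ then of any sign. Since $Y^\circ(u)$ has variance $u^3/3$,

$$
\Pi=P(V(u)<0\text{ for some }u>0),\qquad P^*=\Phi(-z),\quad z=\min_{u>0}\frac{g(u)}{\sqrt{u^3/3}}.\tag{2.3}
$$

A minimizing $u$ satisfies

$$
a^2+\beta u=\gamma u^2+b^2u^3.\tag{2.4}
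$$

Calvin and Žilinskas (2001) take $c=M_n-\epsilon_n$, where $M_n$ is the minimum of the conditional mean and $\epsilon_n>0$. In that case $z>0$. Their criterion value is $\sqrt3/z$, and (2.4) is their cubic equation for the next observation point, in a different variable.

## 3. The Exact Probability

For complex $k$ and $l$ set

$$
\xi=\beta+ak,\qquad \eta=\gamma+bl,\qquad q=3\gamma+2bl-k^2,\qquad \tilde q=3\beta+2ak-l^2,
$$

and

$$
\begin{aligned}
S&=\tfrac23\big[(kl-ab)^2-q\tilde q\,\big]\\
&=\tfrac43ak^3+2\beta k^2+\tfrac43bl^3+2\gamma l^2-4\xi\eta-2\beta\gamma+\tfrac23a^2b^2 .
\end{aligned}\tag{3.5}
$$

Call a real pair $(k_0,l_0)$ *admissible* if

$$
q(k_0,l_0)>0,\qquad 2ak_0+\beta>0,\qquad (2ak_0+\beta)(2bl_0+\gamma)>a^2b^2 .
$$

Such pairs exist: choose $k_0$ to satisfy the second condition and then take $l_0$ large.

**THEOREM 3.1.** *Let $T>0$, let $x_1,x_2$ be arbitrary, and let $c<\min(y_1,y_2)$. For every admissible pair,*

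$$
\Pi=\frac{\sqrt6}{\pi^{3/2}}\iint_{\mathbb R^2}\frac{\gamma+bl}{3\gamma+2bl-k^2}\;e^{S(k,l)}\,ds_1\,ds_2,\qquad k=k_0+is_1,\quad l=l_0+is_2.\tag{3.6}
$$

*Consequently the transition density of $(X,Y)$ killed when $Y$ reaches $c$ is $p_T\cdot(1-\Pi)$, with $\Pi$ given by (3.6).*

The integral converges absolutely, since $\operatorname{Re}q=q(k_0,l_0)+s_1^2$ and

$$
\operatorname{Re}S=S(k_0,l_0)-2\big[(2ak_0+\beta)s_1^2-2ab\,s_1s_2+(2bl_0+\gamma)s_2^2\big].\tag{3.7}
$$

The P-algorithm supplies a natural admissible pair. Suppose that $z>0$, let $u$ be the minimizer in (2.3), and take $(k_0,l_0)=(a/u,bu)$. At this point (2.4) gives

$$
\xi=u\eta,\qquad \tilde q=uq=\frac{3g(u)}{2u}>0,\qquad 2\xi=\frac{g(u)}u+\frac23\Big(\frac{a^2}u+b^2u^2\Big)>0 .
$$

Thus $2ak_0+\beta>a^2/u$ and $2bl_0+\gamma>b^2u$, so the pair is admissible. It is a critical point of $S$, with $S(k_0,l_0)=-z^2/2$. The point that the algorithm selects is therefore a saddle point of (3.6).

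McKean's formula is a limiting case. Fix $\beta,\gamma>0$, take $k_0=l_0=0$, and let $a,b\downarrow0$. The events in (2.3) increase, and dominated convergence applies to (3.6). Hence

$$
\begin{aligned}
&P(Y^\circ(u)+\beta u+\gamma u^2<0\text{ for some }u)\\
&\qquad=\frac{\sqrt{3\gamma}}{\pi}\int_{\mathbb R}\frac{e^{-2\beta(3\gamma+s^2)}}{3\gamma+s^2}\,ds=2\Phi\big(-\sqrt{12\beta\gamma}\big).
\end{aligned}\tag{3.8}
$$

## 4. Proof of the Formula

We show that the integral solves the backward equation, lies between $0$ and $1$, and has the correct boundary values. Throughout the section $b>0$ is fixed, and $C,\delta$ are positive constants that may change from line to line.

For real $x$ let $\Gamma(x,\theta)$ be the path formed by the rays $x+\rho e^{\pm i\theta}$, $\rho\ge0$, oriented upward. Let $k$ and $l$ run over two such paths, with angles strictly between $\pi/6$ and $\pi/2$. Then the cubic terms of (3.5) dominate, and

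$$
\operatorname{Re}S\le C-\delta(|k|^3+|l|^3)
$$

locally uniformly in the vertices, the angles, and the parameters $a>0,\beta,\gamma$. This justifies Fubini's theorem, differentiation under the integral, integration by parts, and deformations among such paths that meet no pole.

Let $K=\Gamma(0,\pi/3)$ and $\Lambda=\Gamma((1-3\gamma)/(2b),4\pi/9)$. On $K\times\Lambda$ we have $\operatorname{Re}q\ge1$. Define

$$
\langle R\rangle=\kappa\int_\Lambda\int_K R\,e^S\,dk\,dl,\qquad \kappa=-\frac{\sqrt6}{\pi^{3/2}},\qquad F(A,\beta,\gamma)=\langle\eta/q\rangle .
$$

The path $\Lambda$ can be held fixed under small changes of $\gamma$, and $F$ is smooth for $A>0$.

**LEMMA 4.1.** *The right side of (3.6) equals $F$.*

*Proof.* The right side is $\kappa\iint(\eta/q)e^S\,dk\,dl$ over two vertical lines. Increasing $l_0$ preserves admissibility and, by (3.7) and Cauchy's theorem, does not change the integral. So assume $3\gamma+2bl_0>2k_0^2$.

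For $k=k_0+\rho e^{\pm i\theta}$ with $\pi/3\le\theta\le\pi/2$,

$$
\operatorname{Re}\big(\tfrac43ak^3+2\beta k^2\big)=\tfrac43a\rho^3\cos3\theta+2(2ak_0+\beta)\rho^2\cos2\theta+O(1+\rho).
$$

For each $\epsilon>0$ this is at most $C-(2(2ak_0+\beta)-\epsilon)\rho^2$, uniformly in $\theta$. To see this, use the quadratic term for $\theta$ near $\pi/2$ and the cubic term otherwise. The corresponding estimate holds for $l$. Admissibility then gives $\operatorname{Re}S\le C-\delta(|k|^2+|l|^2)$ for all these angles. Also $\operatorname{Re}k^2\le\frac32k_0^2$, so $\operatorname{Re}q$ stays bounded away from zero.

We may therefore rotate the $k$-rays to angle $\pi/3$ and then the $l$-rays to angle $4\pi/9$. Finally we move the first vertex to $0$ and then the second to that of $\Lambda$. Throughout, $\operatorname{Re}q>0$. ∎

**LEMMA 4.2.** *We have $F\to0$ as $\beta\to\infty$. Moreover*

$$
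F_A=-\frac2a\langle k\eta\rangle,\qquad F_\beta=-2\langle\eta\rangle,\qquad F_\gamma=-2\langle\xi\rangle,\tag{4.9}
$$

*and*

$$
\beta F_A+2\gamma F_\beta+b^2F_\gamma+\tfrac12F_{\beta\beta}=0.\tag{4.10}
$$

*Proof.* From (3.5), with $\partial_A=\frac3{2a}\partial_a$,

$$
S_k=4(k\xi-a\eta),\qquad S_l=4(l\eta-b\xi),
$$

$$
S_\beta=-2q,\qquad S_\gamma=-2\tilde q,\qquad aS_A=2k^3-6k\eta+2ab^2 .
$$

The formula for $F_\beta$ follows at once. Since $S$ is affine in $\beta$ and $\operatorname{Re}q\ge1$, the function $F$ and both sides of each equation in (4.9) tend to zero as $\beta\to\infty$. It suffices to compare their derivatives in $\beta$. We find

$$
\partial_\beta\big(F_\gamma+2\langle\xi\rangle\big)=4\langle\tilde q\eta-q\xi\rangle=\langle kS_k-lS_l\rangle,
$$

$$
\partial_\beta\big(aF_A+2\langle k\eta\rangle\big)=-2\langle\eta(aS_A+2kq)\rangle=4b\langle\eta(kl-ab)\rangle=b\langle kS_l+bS_k\rangle .
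$$

Integration by parts gives $\langle RS_k\rangle=-\langle R_k\rangle$ and $\langle RS_l\rangle=-\langle R_l\rangle$ for polynomials $R$. Both expressions therefore vanish, proving (4.9).

The left side of (4.10) is now

$$
-2\Big\langle\frac{\beta k\eta}a+2\gamma\eta+b^2\xi-q\eta\Big\rangle=-\frac12\Big\langle\frac\eta aS_k-bS_l\Big\rangle .
$$

This is zero because $\eta$ does not depend on $k$. ∎

To determine the signs of the derivatives we use the Airy function. Put

$$
H(\zeta)=e^{2\zeta^3/3}\big(\zeta\operatorname{Ai}(\zeta^2)-\operatorname{Ai}'(\zeta^2)\big),\qquad h(x,y)=\sqrt\pi\,(6y)^{1/6}H\Big(\frac{x}{(6y)^{1/3}}\Big),\quad y>0.\tag{4.11}
$$

The Airy equation gives $H'(\zeta)=e^{2\zeta^3/3}\operatorname{Ai}(\zeta^2)>0$. Since $H(-\infty)=0$, we have $h>0$. This $h$ is the harmonic function of the killed process found by Burkhardt (1993) and Groeneboom, Jongbloed and Wellner (1999).

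**LEMMA 4.3.** *Let $\psi(u)$ be the density of $(V'(u),V(u))$ at $(0,0)$, and let*

$$
f(u)=\frac{2\psi(u)}{\sqrt u}\;h\Big(\beta+\frac{a^2}u,A\Big)\,h(\gamma+b^2u,D)>0.\tag{4.12}
$$

*Then $-F_A$, $-F_\beta$, $-F_\gamma$ equal $\int_0^\infty u^jf(u)\,du$ for $j=0,1,2$, respectively.*

*Proof.* The integrands in (4.9) are entire. Move both paths to angle $\pi/5$, with vertices at which $\xi\ge1$ and $\eta\ge1$. On these paths $|\arg\xi|,|\arg\eta|\le\pi/5$ and $\operatorname{Re}\xi^2,\operatorname{Re}\eta^2\ge\cos(2\pi/5)$. We use the classical integrals

$$
\sqrt{\frac2\pi}\,\xi\eta\int_0^\infty u^{j-5/2}e^{-2\xi^2/u-2\eta^2u}\,du=R_j\,e^{-4\xi\eta},\tag{4.13}
$$

where $R_0=\eta^2/\xi+\eta/(4\xi^2)$, $R_1=\eta$ and $R_2=\xi$. Since

$$
\partial_k(\eta e^S/\xi)=4(k\eta-aR_0)e^S,
$$

the three quantities in the lemma equal $2\kappa\iint R_je^S\,dk\,dl$ on the new paths.

Substituting (4.13) removes the term $-4\xi\eta$, which is the only term of $S$ that couples $k$ and $l$. The resulting triple integral converges absolutely, because the exponential in (4.13) has modulus at most $e^{-(u+1/u)/2}$. It equals $\int_0^\infty u^jf(u)\,du$ with

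$$
f(u)=\frac{4\sqrt3}{\pi^2}\,u^{-5/2}e^{-2\beta\gamma+2a^2b^2/3}\,J(a,\beta,u)\,J(b,\gamma,1/u),\tag{4.14}
$$

where

$$
J(a,\beta,u)=\frac1i\int\xi\,\exp\big(\tfrac43ak^3+2\beta k^2-2\xi^2/u\big)\,dk .
$$

It remains to identify (4.14) with (4.12). Put $v=\beta+a^2/u$ and $\zeta=v/(2a^2)^{1/3}$, and substitute $k=a/u-v/(2a)+(4a)^{-1/3}w$. Then $\xi=(a/2)^{2/3}(\zeta+w)$, and the exponent in $J$ becomes

$$
G(a,\beta,u)+\tfrac23\zeta^3+\tfrac13w^3-\zeta^2w,\qquad G(a,\beta,u)=-\frac{2a^4}{3u^3}-\frac{2a^2\beta}{u^2}-\frac{2\beta^2}u .
$$

The formula $\operatorname{Ai}(x)=(2\pi i)^{-1}\int e^{w^3/3-xw}\,dw$ gives $J=\sqrt{\pi/2}\,e^{G}\,h(v,A)$. Expanding in powers of $u$ shows that

$$
G(a,\beta,u)+G(b,\gamma,1/u)-2\beta\gamma+\tfrac23a^2b^2=-\frac{6g(u)^2}{u^3}+\frac{6g(u)g'(u)}{u^2}-\frac{2g'(u)^2}{u}.
$$

The exponential of the right side is $\pi u^2\psi(u)/\sqrt3$. Thus (4.14) equals (4.12). ∎

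**LEMMA 4.4.** *If $(A,\beta,\gamma)\to(0,\beta_0,\gamma_0)$ with $A>0$ and $\beta_0<0$, then $F\to1$.*

*Proof.* Let $K'=\Gamma(2,\pi/5)$, and let $\Sigma$ be the closed sector to its right. For $l\in\Lambda$ write $w=3\gamma+2bl$, so that $q=w-k^2$. The point $w-1$ lies on the rays of argument $\pm4\pi/9$, while $|\arg(k^2-1)|\le2\pi/5$ for $k\in\Sigma$. Hence

$$
|q|\ge\sin(2\pi/45)\,|k^2-1|\ge\delta,\qquad k\in\Sigma,\ l\in\Lambda .
$$

The principal root $\sqrt w$ has argument less than $2\pi/9$ in absolute value and is not in $\Sigma$. It is therefore the only pole between $K$ and $K'$.

Move $K$ to $K'$. At the pole, $S=2\omega^2/3$ with $\omega=l\sqrt w-ab$, and $d\omega=3\eta\,dl/\sqrt w$. The residue contributes

$$
\kappa\pi i\int_\Lambda\frac{\eta}{\sqrt w}\,e^{2\omega^2/3}\,dl=\frac{\kappa\pi i}3\int e^{2\omega^2/3}\,d\omega=\frac{\kappa\pi i}3\cdot i\sqrt{\frac{3\pi}2}=1 .
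$$

Here $\omega$ runs from infinity in direction $-2\pi/3$ to infinity in direction $2\pi/3$, so its path can be replaced by the imaginary axis. Thus

$$
F=1+\kappa\int_\Lambda\int_{K'}\frac\eta q\,e^S\,dk\,dl .
$$

Parametrize $\Lambda$ by $w$, whose path does not depend on $\gamma$. On $K'$ the quantity $\operatorname{Re}k^3$ is bounded above and $\operatorname{Re}k^2\ge\cos(2\pi/5)|k|^2$. Since $\beta_0<0$, it follows that $\operatorname{Re}S\le C-\delta(|k|^2+|l|^3)$ uniformly near the limit. By dominated convergence we may set $a=0$ and $(\beta,\gamma)=(\beta_0,\gamma_0)$. The inner integral is then a multiple of $\int_{K'}e^{2\beta_0k^2}q^{-1}\,dk$. This vanishes, because its integrand is holomorphic and decays rapidly in $\Sigma$. ∎

*Proof of Theorem 3.1.* By Lemmas 4.2 and 4.3, $F$ is real, nonnegative, and decreasing in each of $A,\beta,\gamma$. Lemma 4.4 and monotonicity in $A$ give $F\le1$ for $\beta<0$. Monotonicity in $\beta$ extends this to all $\beta$.

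Let $\tau$ be the first zero of $V$. We use Bulinskaya's lemma (Azaïs and Wschebor, 2009, Chapter 1): if a process has $C^1$ paths and uniformly bounded one-dimensional densities on a compact interval, then almost surely it has no zero there at which its derivative also vanishes. Thus $V'(\tau)<0$ almost surely on $\{\tau<\infty\}$, and $\Pi=P(\tau<\infty)$.

Let $Z_u=(V(u),V'(u),\gamma+b^2u)$. Since $g''(u)=2(\gamma+b^2u)$, this diffusion has the operator in (4.10) as its generator. By Itô's formula, $F(Z_u)$ is a bounded local martingale on $[0,\tau)$. By Lemma 4.4 it tends to $1$ at $\tau$ when $\tau$ is finite. Hence

$$
F(Z_0)=P(\tau\le u)+E\big[F(Z_u);\tau>u\big].
$$

As $D>0$, both $V(u)$ and $V'(u)$ tend to infinity almost surely. For large $u$, monotonicity and Lemma 4.2 give $F(Z_u)\le F(A,V'(u),\gamma)\to0$. Therefore $F(Z_0)=\Pi$, and Lemma 4.1 completes the proof. ∎

## 5. Location of the Minimum

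Let $M$ be the minimum of the conditioned process on $[0,T]$, and let $t^*$ be the first point at which it is attained. The conditional density of $(X(t),Y(t))$ at $(0,m)$ is

$$
\varphi_t(m)=\frac{p_t((x_1,y_1),(0,m))\;p_{T-t}((0,m),(x_2,y_2))}{p_T((x_1,y_1),(x_2,y_2))}.
$$

**THEOREM 5.1.** *On $0<t<T$, $m<\min(y_1,y_2)$, the pair $(t^*,M)$ has density*

$$
\varrho(t,m)=\frac{2\varphi_t(m)}{\sqrt{t(T-t)}}\;h\Big(\frac{3(y_1-m)}t+x_1,\;y_1-m\Big)\,h\Big(\frac{3(y_2-m)}{T-t}-x_2,\;y_2-m\Big),\tag{5.15}
$$

*with $h$ as in (4.11). On the remaining event the minimum is attained at an endpoint.*

*Proof.* We first find the density of $M$. Since $h(\lambda x,\lambda^3y)=\lambda^{1/2}h(x,y)$, scaling reduces this step to $T=1$.

The process $u^3Y^\circ(1/u)$ has the law of $Y^\circ$ (see the Appendix). So $\Pi$ is unchanged when $(a,\beta)$ and $(b,\gamma)$ are interchanged. By (4.14), the interchange replaces $f(u)$ by $u^{-5}f(1/u)$. Thus Lemma 4.3 also gives $-\partial_D\Pi=\int_0^\infty u^3f(u)\,du$. As $c$ increases, $A,\beta,\gamma,D$ decrease at rates $1,3,3,1$. Therefore

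$$
\frac{\partial\Pi}{\partial c}=\int_0^\infty(1+u)^3f(u)\,du=\int_0^1\varrho(t,c)\,dt .
$$

In the last step we put $u=t/(1-t)$ and used $\psi(u)=(1-t)^4\varphi_t(c)$, which follows from (2.2). So, for any data, $M$ has density $\int_0^T\varrho(t,m)\,dt$ below $\min(y_1,y_2)$.

Now fix $0<s<T$. Let $\varrho^s$ and $\varphi^s_t$ be the corresponding functions for the interval $[s,T]$ with initial data $(X(s),Y(s))$. Apply the result just proved to that interval. For a Borel set $B\subset(-\infty,\min(y_1,y_2))$, the Markov property gives

$$
P(t^*>s,\,M\in B)=\int_B\int_s^TE\Big[\varrho^s(t,m);\ \min_{[0,s]}Y>m\Big]\,dt\,dm .
$$

It remains to show that the expectation equals $\varrho(t,m)$.

The factors of (5.15) that belong to $[t,T]$ do not depend on $s$. For paths on $[0,s]$, the ratio $\varphi^s_t(m)/\varphi_t(m)$ is the Radon–Nikodym derivative of the law further conditioned on $(X(t),Y(t))=(0,m)$. We must therefore show that under that law

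$$
\frac1{\sqrt{t-s}}\;h\Big(\frac{3(Y(s)-m)}{t-s}+X(s),\;Y(s)-m\Big)\,\mathbf 1\Big\{\min_{[0,s]}Y>m\Big\}\tag{5.16}
$$

has the same mean for all $0\le s<t$.

Use (2.2) on $[0,t]$ with $c=m$. Now $\gamma=D=0$, so $V$ is an integrated Wiener process with given initial value and slope. Put $u=s/(t-s)$ and $\lambda=(t-s)/\sqrt t$. The arguments of $h$ in (5.16) are $\lambda V'(u)$ and $\lambda^3V(u)$. Hence (5.16) equals $t^{-1/4}h(V'(u),V(u))\mathbf 1\{\tau>u\}$, where $\tau$ is again the first zero of $V$.

This process is a martingale. Indeed, $H''=4\zeta^2H'-2\zeta H$ gives $xh_y+\frac12h_{xx}=0$. Also $h(V',V)$ tends to zero at $\tau$, since $V'(\tau)<0$. Finally, the bound $h(x,y)\le C(y^{1/6}+|x|^{1/2})$ gives uniform integrability on bounded intervals. ∎

## 6. Consequences for the P-Algorithm

**THEOREM 6.1.** *For all data and all $c<\min(y_1,y_2)$,*

$$
P^*\le\Pi\le2P^* .
$$

*For each fixed value of $P^*$ in $(0,1/2)$, the infimum of $\Pi/P^*$ over the data is $1$ and the supremum is $2$.*

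*Proof.* The lower bound is immediate, as is the upper bound when $z\le0$. Let $z>0$, with the minimum in (2.3) attained at $u_0$. The function

$$
g(u)/u=A/u+\beta+\gamma u+Du^2
$$

is convex. It lies above $z\sqrt{u/3}$ and touches it at $u_0$. It therefore lies above their common tangent $\beta_0+\gamma_0u$, where $\beta_0=z\sqrt{u_0/12}$ and $\gamma_0=z/\sqrt{12u_0}$. Thus $g(u)\ge\beta_0u+\gamma_0u^2$. Since $12\beta_0\gamma_0=z^2$, formula (3.8) gives $\Pi\le2\Phi(-z)$.

By (2.1), every cubic with $A,D>0$ arises from some data. For $z,\lambda>0$ take

$$
g(u)=\frac z{\sqrt{12}}(u+u^2)+\lambda(u-1)^2(u+1).\tag{6.17}
$$

Then $P^*=\Phi(-z)$ for every $\lambda$. As $\lambda\downarrow0$, (3.8) shows that $\Pi\uparrow2\Phi(-z)$. On the other hand, $V(1)$ does not depend on $\lambda$, and $Y^\circ(u)/(1+u^3)$ is almost surely bounded. If $V(1)>0$, then $V$ is positive everywhere once $\lambda$ is large. Hence $\Pi\downarrow\Phi(-z)$ as $\lambda\to\infty$. ∎

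Suppose now that $(X,Y)$ has been observed at $0=t_0<\dots<t_n=1$. Let $P_j^*$, $\Pi_j$ and $\varrho_j$ refer to the $j$th interval.

**COROLLARY 6.2.** *Let $c$ lie below the minimum of the conditional mean.*

*(i) An interval that maximizes $P_j^*$ has $\Pi_j\ge\frac12\max_\nu\Pi_\nu$. For arbitrary data, the constant $\frac12$ cannot be improved.*

*(ii) With $Q=1-\prod_j(1-P_j^*)$, the conditional probability that $\min_{[0,1]}Y<c$ satisfies*

$$
Q\le P\Big(\min_{[0,1]}Y<c\Big)=1-\prod_j(1-\Pi_j)\le2Q .
$$

*Proof.* For (i), $\Pi_\nu\le2P^*_\nu\le2P^*_j\le2\Pi_j$.

For sharpness, fix $c<0$ and two disjoint closed intervals inside $(0,1)$. On the first use (6.17) with $\lambda$ large. On the second use it with $\lambda$ small and a slightly larger $z$. Extend the two conditional means to a smooth function that stays above $c$ and has value and slope zero at $0$. Outside the two intervals, take its values and slopes on a fine mesh as data. For the mesh intervals $z\to\infty$ uniformly as the mesh is refined, so their probabilities are negligible. The algorithm selects the first interval, while the second is almost twice as likely to contain an improvement.

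In (ii), the equality follows from conditional independence, and the lower bound from Theorem 6.1. The function $x\mapsto1-\prod_j(1-x\Pi_j)$ is concave on $[0,1]$ and vanishes at $0$. Its value at $1$ is at most twice its value at $1/2$, and the latter is at most $Q$. ∎

We do not claim that the extremal data in (i) arise during a run of the algorithm. Part (ii) provides a stopping test, accurate to a factor of two, from numbers that the algorithm already computes.

Conditional independence and Theorem 5.1 also give the joint posterior density of the global minimizer and the global minimum. For $t_{j-1}<t<t_j$ and $m$ below all observed values, it is

$$
\varrho_j(t-t_{j-1},m)\prod_{\nu\ne j}\big(1-\Pi_\nu(m)\big),
$$

where $\Pi_\nu(m)$ is (3.6) with target $m$.

Finally we examine the role of smoothness. Define $P^*$ and $\Pi$ in the same way for the $r$-fold integrated Wiener process, conditioned on its value and first $r$ derivatives at both ends.

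**THEOREM 6.3.** *Let $r\ge0$ be an integer. The ratio $\Pi/P^*$ is bounded, over all data and all targets below the minimum of the conditional mean, if and only if $r=1$.*

*Proof.* For $r=0$ the ratio is $e^{-z^2/2}/\Phi(-z)$, which is unbounded. The case $r=1$ is Theorem 6.1.

Let $r\ge2$ and use the representation in the Appendix. Let $\sigma(u)$, a constant multiple of $u^{r+1/2}$, be the standard deviation of $Y^\circ(u)$. Let $L$ be the odd polynomial of degree $2r+1$ with $L(1)=1$ and $L'(w)$ proportional to $w^{2r-4}(w^2-1)^2$. For $\lambda>0$ put

$$
g(u)=\lambda\,\sigma(u)\,L\big(\tfrac12(u^{1/2}+u^{-1/2})\big).
$$

This is a polynomial of degree $2r+1$ that is positive on $[0,\infty)$, so it corresponds to permitted data. For these data $P^*=\Phi(-\lambda)$.

The process $U(\theta)=-Y^\circ(e^\theta)/\sigma(e^\theta)$ is stationary, Gaussian and not constant. Its correlation is therefore at most $1-\delta\theta^2$ near zero. Improvement at $u=e^\theta$ is the event

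$$
U(\theta)>\lambda L(\cosh(\theta/2))=\lambda(1+O(\theta^6)).
$$

Fix $n$, take $\theta_j=j\lambda^{-1/2}$ for $1\le j\le n$, and let $\lambda\to\infty$. The thresholds are $\lambda+O(\lambda^{-2})$, so each of the $n$ events has probability $(1+o(1))\Phi(-\lambda)$. Two of them together imply $U(\theta_j)+U(\theta_\nu)>2\lambda$. This sum has variance at most $4-2\delta/\lambda$, so the intersection has probability at most $\Phi(-\lambda-\delta/4)=o(\Phi(-\lambda))$. Bonferroni's inequality gives $\liminf\Pi/P^*\ge n$, and $n$ is arbitrary. ∎

## Appendix

We derive (2.2) and its analogue for general $r$. Representations of this kind are known from Lachal's work on these bridges; see Lachal (2011) and the references there.

Let $Y$ be the $r$-fold integrated Wiener process and $N=2r+1$. By scaling, take $T=1$. The process $e^{-N\theta/2}Y(e^\theta)$ is real, stationary and Gaussian, hence reversible. So $\tilde Y(t)=t^NY(1/t)$ has the law of $Y$.

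The derivatives of orders $0,\dots,r$ of $Y$ at $1$ and those of $\tilde Y$ determine each other. Moreover $\tilde Y(1+w)$ is its Taylor polynomial of degree $r$ plus $Y^1(w)$, where $Y^1$ is a copy of $Y$ independent of those derivatives. Since $Y(s)=s^N\tilde Y(1/s)$, the conditioned process is a polynomial of degree at most $N$ plus

$$
s^NY^1\Big(\frac{1-s}s\Big)=(1-s)^NY^\circ\Big(\frac s{1-s}\Big),\qquad Y^\circ(u)=u^NY^1(1/u).
$$

Again $Y^\circ$ has the law of $Y$. Nonzero initial data add a polynomial of degree at most $r$. The polynomial part is the conditional mean, and so is the Hermite interpolant of the data.

After subtracting $c$, write that polynomial as $(1-s)^Ng(s/(1-s))$. As the data vary, $g$ ranges over all polynomials of degree at most $N$. For $r=1$ its coefficients are those given by (2.1).
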